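# G-Invariant Representations using Coorbits: Injectivity from a Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a finite group $G$ act orthogonally on a $d$-dimensional real inner product space $\mathscr V$. Balan and Tsoukanis proved that selected entries of the sorted coorbits of $p$ generic windows separate the $G$-orbits, for a range of $p$ between $d+1$ and $2d$ determined by the real eigenspaces of the group elements. Their proof uses semialgebraic geometry and vector bundles. We give a short proof of the same theorem that uses only linear algebra and the product rule. It also gives an explicit genericity condition: each of finitely many $2d\times 2d$ matrices, linear in the windows, should have its largest possible rank.

## 1 Introduction

In many learning problems a data point is determined only up to a symmetry, such as a relabeling of the vertices of a graph. One then wants features that are constant on orbits and distinguish different orbits. A simple way to build such features is to correlate the data with the orbit of a window vector, sort the resulting numbers, and keep some of them. The question is how many windows are needed.

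A general theorem of Dym and Gortler [8] shows that $2d+1$ random windows suffice in dimension $d$. For the *max filter*, which keeps only the largest number, Cahill, Iverson, Mixon and Packer [6] showed that $2d$ generic windows suffice. Balan and Tsoukanis extended this to arbitrary entries [3, Theorem 3.2]. Their main result [3, Theorem 3.6] lowers the number of windows when several entries per window are kept.

These proofs follow a method introduced for phase retrieval in [1]: one bounds the dimension of the set of windows paired with the vectors they confuse, and projects that set to the windows. In [3] this requires stratifications, vector bundles with finite trivializing covers, the Tarski–Seidenberg theorem, a consequence of Hardt's triviality theorem, and the invariance of dimension under Zariski closure. The simplest treatment we know of several entries per window is the revised version [4]. It also uses semialgebraic vector bundles, and its criterion involves dimensions of auxiliary sets, which must still be estimated to obtain the bound of [3].

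Our proof needs none of these tools. Two orbits with the same features give a solution of a square linear system whose coefficients are linear in the windows. At a point of maximal rank this solution moves smoothly with the windows, and differentiating two identities gives a contradiction. The only dimensions we count are those of linear spaces. Zariski genericity is immediate, because maximal rank is the nonvanishing of a minor.

Several ingredients are borrowed. From [3] we take the replacement of sorting by finitely many linear systems, the role of parallel difference vectors, and the distinction according to whether their ratio is an eigenvalue. Related eigenspace conditions occur in unlabeled sensing [7, 11]. Identity (6) below is a standard fact about matrices of maximal rank in a linear space, going back to Flanders [9]. Differentiating an incidence relation is also a classical device, familiar from Terracini's lemma. Our contribution is the reduction to a square system and the use of its left and right kernels in place of the dimension theory.

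The rest of this section fixes notation and proves one lemma on matrices. Section 2 treats one entry per window, and Section 2.1 proves the main theorem. Appendix A, which the main proof does not use, derives the criterion of [4] by the same method.

### 1.1 Notation

Throughout, $\mathscr V$ is a real inner product space of dimension $d\ge2$, identified with $\mathbb R^d$ by an orthonormal basis. The group $G$ has order $N$ and acts by orthogonal maps $U_g$. We write $x\sim y$ if $x$ and $y$ lie in the same orbit, and $[n]=\{1,\dots,n\}$.

For $w,x\in\mathscr V$ and $j\in[N]$, let $\Phi_{w,j}(x)$ be the $j$-th largest of the $N$ numbers $\langle U_gw,x\rangle$, counted with multiplicity. Given windows $\mathbf w=(w_1,\dots,w_p)\in\mathscr V^p$ and $S\subset[N]\times[p]$, put
$$S_i=\{j:(j,i)\in S\},\qquad \Phi_{\mathbf w,S}(x)=\big(\Phi_{w_i,j}(x)\big)_{(j,i)\in S}.$$
This map is constant on orbits. It *separates orbits* if $\Phi_{\mathbf w,S}(x)=\Phi_{\mathbf w,S}(y)$ implies $x\sim y$.

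A property holds for *generic* $\mathbf w$ if it holds outside the zero set of a nonzero polynomial on $\mathscr V^p$. Finitely many such properties hold simultaneously for generic $\mathbf w$, as one sees by multiplying the polynomials. We write $\partial_{\mathbf u}$ for the derivative with respect to $\mathbf w$ in the direction $\mathbf u=(u_1,\dots,u_p)\in\mathscr V^p$.

### 1.2 Linear algebra notation

**Definition 1.1.** *Let $M(\mathbf w)$ be a real matrix depending linearly on $\mathbf w\in\mathscr V^p$. A point $\mathbf w^0$ is regular for $M$ if $\operatorname{rank}M(\mathbf w^0)=\max_{\mathbf w}\operatorname{rank}M(\mathbf w)$.*

**Lemma 1.2.** *A generic point is regular for $M$. If $\mathbf w^0$ is regular and $M(\mathbf w^0)z^0=0$, then on some open ball around $\mathbf w^0$ there is a smooth function $z$ with $z(\mathbf w^0)=z^0$ and $M(\mathbf w)z(\mathbf w)=0$.*

*Proof.* Let $r$ be the maximal rank; the case $r=0$ is trivial. Some $r\times r$ minor is a nonzero polynomial, and every point outside its zero set is regular.

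Now let $\mathbf w^0$ be regular. After reordering rows and columns, the first $r$ rows of $M(\mathbf w)$ have the form $[P(\mathbf w)\mid Q(\mathbf w)]$, with $P(\mathbf w)$ invertible on a ball around $\mathbf w^0$. On that ball these rows span the row space, since the rank never exceeds $r$. Split $z^0=(\xi,\eta)$ accordingly and take $z(\mathbf w)=(-P(\mathbf w)^{-1}Q(\mathbf w)\eta,\ \eta)$. □

Since $M$ is linear, differentiating $M(\mathbf w)z(\mathbf w)=0$ gives
$$M(\mathbf w)\,\partial_{\mathbf u}z(\mathbf w)=-M(\mathbf u)\,z(\mathbf w)\qquad\text{for all }\mathbf u\in\mathscr V^p.\tag{1}$$

## 2 Representations of inner product spaces

We begin with the case of one entry per window. For the max filter, where every $S_i=\{1\}$, the result is due to [6].

**Theorem 2.1** ([3, Theorem 3.2])**.** *Let $p\ge2d$. For generic $\mathbf w\in\mathscr V^p$, the map $\Phi_{\mathbf w,S}$ separates orbits for every $S$ such that all the $S_i$ are nonempty.*

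The following notation and lemma serve for both this theorem and the main one. For $g,h\in G$, define the *difference map*
$$D_{g,h}:\mathscr V^2\to\mathscr V,\qquad D_{g,h}(x,y)=U_gx-U_hy.$$
The set $\Gamma=\{(x,y):x\nsim y\}$ consists of the points at which no difference map vanishes. In particular, it is open and does not contain $0$.

Suppose that $\Phi_{\mathbf w,S}(x)=\Phi_{\mathbf w,S}(y)$, and fix $i\in[p]$. Since $\langle U_gw_i,x\rangle=\langle w_i,U_{g^{-1}}x\rangle$, sorting, with ties broken arbitrarily, gives two enumerations $g_1,\dots,g_N$ and $h_1,\dots,h_N$ of $G$ with
$$\Phi_{w_i,j}(x)=\langle w_i,U_{g_j}x\rangle,\qquad \Phi_{w_i,j}(y)=\langle w_i,U_{h_j}y\rangle.$$
Hence
$$\langle w_i,D_{g_j,h_j}(x,y)\rangle=0\qquad\text{for all }j\in S_i.\tag{2}$$
This is our only use of sorting. When we vary the windows below, the difference maps stay fixed.

**Lemma 2.2.** *Let $A_1,\dots,A_p$ be difference maps. Let $M(\mathbf w)$ be a matrix, linear in $\mathbf w$, whose first $p$ rows are the functionals $\langle w_i,A_i\,\cdot\,\rangle$ on $\mathscr V^2$. Let $\Omega\subset\mathscr V^p$ be an open ball and $z:\Omega\to\Gamma$ a smooth function with $M(\mathbf w)z(\mathbf w)=0$. Then for every $\mathbf w\in\Omega$ the subspace*
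$$T_{\mathbf w}=\mathbb Rz(\mathbf w)+\{\partial_{\mathbf u}z(\mathbf w):\mathbf u\in\mathscr V^p\}\subset\mathscr V^2$$
*has dimension at least $p+1$.*

*Proof.* Write $z=z(\mathbf w)$. By (1), the image of $T_{\mathbf w}$ under $M(\mathbf w)$ contains every vector $M(\mathbf u)z$. The first $p$ coordinates of this vector are $\langle u_i,A_iz\rangle$. They can be prescribed arbitrarily, because every $A_iz\neq0$. So the restriction of $M(\mathbf w)$ to $T_{\mathbf w}$ has rank at least $p$, and its kernel contains $z\ne0$. □

*Proof of Theorem 2.1.* There are finitely many choices of difference maps $A_1,\dots,A_p$. Hence a generic $\mathbf w^0$ is regular for all the matrices with rows $\langle w_i,A_i\,\cdot\,\rangle$, $i\in[p]$. If $\Phi_{\mathbf w^0,S}$ does not separate orbits, then by (2) one of these matrices has, at $\mathbf w^0$, a kernel vector in $\Gamma$. Since $\Gamma$ is open, Lemmas 1.2 and 2.2 give $p+1\le\dim\mathscr V^2=2d$, a contradiction. □

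### 2.1 Coorbit embedding with fewer windows

For $g\in G$ put
$$\gamma(g)=\min\Big\{d-1,\ \min_{t\in\mathbb R}\operatorname{rank}(U_g-tI)\Big\}.$$
List these $N$ numbers as $\gamma_1\ge\dots\ge\gamma_N=0$, and set
$$p_n=2d-\gamma_{N-n+1},\qquad n\in[N].$$

If $U_g$ has a real eigenvalue, then $\gamma(g)$ is the minimum of $\operatorname{rank}(U_g-tI)$ over the real spectrum, which is the definition in [3]. Otherwise the minimum in [3] is over the empty set. The theorem there includes the inequality $p_n\ge d+1$, and $d-1$ is the largest value compatible with it. We have also kept the identity in the list. This leaves $\gamma_1,\dots,\gamma_{N-1}$ unchanged and gives $p_1=2d$.

**Theorem 2.3** ([3, Theorem 3.6])**.** *Let $n\in[N]$ and $p_n\le p\le2d$. For generic $\mathbf w\in\mathscr V^p$ the following holds. If $S\subset[N]\times[p]$ satisfies $|S_i|\ge n$ for $i\le2d-p$ and $|S_i|\ge1$ for the remaining $i$, then for all $x,y\in\mathscr V$,*
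$$\Phi_{\mathbf w,S}(x)=\Phi_{\mathbf w,S}(y)\iff x\sim y.$$

Put $k=2d-p$, so that $0\le k\le\gamma_{N-n+1}<d<p$. From each of the first $k$ windows we will use only two of the equations (2). The next lemma selects them.

**Lemma 2.4.** *Among any $n$ difference maps $D_{g_1,h_1},\dots,D_{g_n,h_n}$ with $g_1,\dots,g_n$ distinct, there are maps $A$ and $B$ such that*
$$\operatorname{rank}(B-tA)\ge k\ \text{ for all }t\in\mathbb R,\qquad \operatorname{rank}(B-tA)>k\ \text{ for }t\ne\pm1.\tag{3}$$

*Proof.* At most $n-1$ elements of $G$ satisfy $\gamma(g)<\gamma_{N-n+1}$. So one of the $n$ distinct elements $g=g_1^{-1}g_j$ has $\gamma(g)\ge k$. With $A=D_{g_1,h_1}$ and $B=D_{g_j,h_j}$ we have
$$(B-tA)(x,0)=U_{g_1}(U_g-tI)x.$$
The rank of $U_g-tI$ is always at least $k$. For $t\ne\pm1$ it equals $d>k$, because $U_g$ is orthogonal. □

*Proof of Theorem 2.3.*

**Step 1: a square system.** Consider all choices of difference maps $A_1,\dots,A_p,B_1,\dots,B_k$ such that each pair $(A_i,B_i)$, $i\le k$, satisfies (3). Since $p+k=2d$, each choice defines a square matrix $M(\mathbf w)$ by
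$$M(\mathbf w)z=\big(\langle w_1,A_1z\rangle,\dots,\langle w_p,A_pz\rangle,\ \langle w_1,B_1z\rangle,\dots,\langle w_k,B_kz\rangle\big),\qquad z\in\mathscr V^2.\tag{4}$$
There are finitely many choices, so a generic $\mathbf w^0$ is regular for all of them. Fix such a $\mathbf w^0$, and suppose that $\Phi_{\mathbf w^0,S}$ does not separate orbits.

By (2) and Lemma 2.4, one of these matrices satisfies $M(\mathbf w^0)z^0=0$ for some $z^0\in\Gamma$. Being square, $M(\mathbf w^0)$ also has a nonzero left kernel vector. Apply Lemma 1.2 to $M$ and to $M^T$. On a small open ball $\Omega$ around $\mathbf w^0$ we obtain smooth functions $z$ and $\lambda=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_k)$ with
$$M(\mathbf w)z=0,\qquad\lambda^TM(\mathbf w)=0,\qquad z\in\Gamma,\qquad\lambda\ne0.\tag{5}$$

**Step 2: two differences are parallel.** Multiplying (1) by $\lambda^T$ gives, at every point of $\Omega$,
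$$\lambda^TM(\mathbf u)z=0\qquad\text{for all }\mathbf u\in\mathscr V^p.\tag{6}$$
The vectors $u_1,\dots,u_p$ are arbitrary, so by (4),
$$\alpha_iA_iz+\beta_iB_iz=0\quad(i\le k),\qquad\alpha_iA_iz=0\quad(i>k).$$
No $A_iz$ vanishes and $\lambda\ne0$. Hence $\beta_i(\mathbf w^0)\ne0$ for some $i\le k$. (If $k=0$, this is already a contradiction.) Fix this $i$, and shrink $\Omega$ so that $\beta_i$ has no zero there. Then $c=-\alpha_i/\beta_i$ is smooth, and on $\Omega$ we have
$$(B_i-cA_i)z=0,\qquad(B_i-cA_i)\,\partial_{\mathbf u}z=(\partial_{\mathbf u}c)\,A_iz.\tag{7}$$
The second identity is the derivative of the first.

**Step 3: the rank is too small.** By Lemma 2.2, each $T_{\mathbf w}$ has codimension at most $2d-p-1=k-1$ in $\mathscr V^2$. By (7), the map $B_i-cA_i$ sends $T_{\mathbf w}$ into the line $\mathbb RA_iz$. Its rank is therefore at most $k$, and (3) forces $c=\pm1$ at every point of $\Omega$.

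Since $c$ is continuous on a ball, it is constant. Now (7) says that $B_i-cA_i$ vanishes on $T_{\mathbf w}$, so its rank is at most $k-1$. This contradicts (3). □

**Remark 2.5.** There are at most $N^{4d}$ matrices (4). Multiplying one nonzero minor of maximal size from each gives a nonzero polynomial of degree at most $2dN^{4d}$, independent of $S$, that vanishes at every exceptional $\mathbf w$. Suppose the coordinates of the windows are drawn independently and uniformly from $[R]$. By the Schwartz–Zippel lemma [10], the conclusion of Theorem 2.3 then fails with probability at most $2dN^{4d}/R$. Whenever it holds, the induced embedding of the orbit space is also bi-Lipschitz, by [2, Theorem 1.4].

## Appendix

### A Proof of the revised criterion

The hypothesis of the criterion in [4] refers to semialgebraic dimension, so here we need one fact about that notion. A semialgebraic set of dimension $r$ is a finite union of smooth submanifolds of dimension at most $r$ [5, Section 2.9]. In particular, it contains no smooth submanifold of larger dimension.

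Let $W=\{(v,v):U_gv=v\text{ for all }g\in G\}$ and $d_G=\dim W$. Let $\rho_n(q)$ be the largest dimension of a semialgebraic set of the form
$$\{z\in\mathscr V^2:\dim\operatorname{span}(D_{g_1,h_1}z,\dots,D_{g_n,h_n}z)=q\},\tag{8}$$
where $g_1,\dots,g_n$ are distinct and $h_1,\dots,h_n$ are distinct.

**Theorem A.1** ([4, Theorem 2.6(a)])**.** *Let $n_1,\dots,n_p\in[N]$, and suppose that*
$$\min_{i\in[p]}\rho_{n_i}(q_i)\le d_G+q_1+\dots+q_p\qquad\text{for all }q_1\in[n_1],\dots,q_p\in[n_p].$$
*Then for generic $\mathbf w$, the map $\Phi_{\mathbf w,S}$ separates orbits for every $S$ with $|S_i|\ge n_i$ for all $i$.*

*Proof.* Consider the finitely many matrices $M(\mathbf w)$ with rows $\langle w_i,A_{ij}\,\cdot\,\rangle$, $i\in[p]$, $j\in[n_i]$, where each $(A_{ij})_j$ is a tuple of difference maps as in (8). Suppose that separation fails at a point regular for all of them. Then (2) and Lemma 1.2 give one such $M$ and a smooth $z:\Omega\to\Gamma$ on an open ball with $M(\mathbf w)z(\mathbf w)=0$.

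The integers $q_i=\dim\operatorname{span}_j(A_{ij}z(\mathbf w))\in[n_i]$ are lower semicontinuous in $\mathbf w$. They are therefore all constant near a point that maximizes their sum. Replace $\Omega$ by a small ball around that point.

Every difference map vanishes on $W$. So, for each $i$, the smooth map
$$(0,\infty)\times W\times\Omega\to\mathscr V^2,\qquad(s,\zeta,\mathbf w)\mapsto sz(\mathbf w)+\zeta,$$
takes its values in a set (8) with $n=n_i$ and $q=q_i$.

The range of its differential is $T_{\mathbf w}+W$, with $T_{\mathbf w}$ defined as in Lemma 2.2. By (1), $M(\mathbf w)$ maps this range onto $\{M(\mathbf u)z:\mathbf u\in\mathscr V^p\}$, which has dimension $\sum_jq_j$. It also annihilates the subspace $\mathbb Rz\oplus W$, where the sum is direct because $z\in\Gamma$. Thus the differential has rank at least $1+d_G+\sum_jq_j$.

Restricting the map to an affine slice on which it is an immersion, we find a smooth submanifold of that dimension in its image. Hence $\rho_{n_i}(q_i)\ge1+d_G+\sum_jq_j$ for every $i$, contrary to the hypothesis. □
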